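# A 0-1 Law for the Span of a Random Submatroid

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the elements of a matroid arrive at independent random times. Each element eventually becomes spanned by the others. We call the time at which this happens its *threshold*, and the element whose arrival causes it its *trigger*. We show that, in every matroid without loops or coloops, a threshold is concentrated exactly when its trigger is hard to predict. The statement holds for all elements outside a set carrying an arbitrarily small fraction of the rank, and such exceptions cannot be avoided. It needs no symmetry or representability, and it applies however sparse the sample is.

We also locate the thresholds. On average they agree with the values predicted by the density decomposition of the matroid if and only if a single parameter tends to zero. This parameter is the number of elements, per unit of rank, expected to receive the same trigger in two independent experiments.

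For uniformly dense matroids of rank $r$, the same condition decides whether a sample of expected size $r$ has nearly full rank. If small quotients are also sufficiently dense, it decides whether $(1+o(1))r$ random elements contain a basis.

## 1 Introduction

A large enough random sample inherits much of the structure of a matroid. Karger [Kar98] showed that if a matroid of rank $r$ has $k$ disjoint bases, then sampling with probability about $(\ln r)/k$ is likely to retain a basis. When the $k$ bases cover the matroid, counting only shows that probability about $1/k$ is necessary. Either bound can be the right order. The logarithm is needed in a complete graph [ER59], but not in a uniform matroid of large rank. Karger closed his paper by asking how much of random graph theory extends to matroids, and in particular whether there is a 0-1 law for bases.

We study the entire span of the sample as it grows. General threshold theory says that a sparse sample can fail to obey a 0-1 law because of influential sets of any bounded size. We show that in a matroid it suffices to look at *pairs* of elements.

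### 1.1 Thresholds and Triggers

Throughout, $M$ is a matroid with ground set $E$, $m$ elements, rank $r\ge1$, and no loops or coloops. Give each element an independent weight $U_e$, uniform in $[0,1]$, and regard it as an arrival time. The set $X_p=\{e:U_e\le p\}$ is the sample $M(p)$ of [Kar98].

**Definition 1.1.** The *threshold* of $e$ is $\tau_e=\min\{p: e\in \mathrm{cl}(X_p-e)\}$. The *trigger* $\sigma(e)$ is the element that arrives at time $\tau_e$. We write
$$\mu_e=\mathbb E\tau_e,\qquad W(e,f)=\Pr[\sigma(e)=f],\qquad \kappa_e=\sum_f W(e,f)^2 .$$

The greedy algorithm puts $e$ in the minimum weight basis exactly when $U_e<\tau_e$. So $\mu_e$ is the probability of this event, and $\sum_e\mu_e=r$. We think of $\mu_e$ as the share of the rank carried by $e$. The *collision probability* $\kappa_e$ is the chance that two independent experiments give $e$ the same trigger.

**Theorem 1.2.** *There is an absolute constant $C$ for which the following hold.*

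*(a) For every element $e$ and every $y\in(0,1)$, we have $\kappa_e\le 32\,\mathbb E|\tau_e-y|$.*

*(b) If $0<\epsilon<1/4$ and $\delta=\exp(-C/\epsilon^6)$, then*
$$\sum_{e:\ \kappa_e\le\delta\mu_e}\mathbb E|\tau_e-\mu_e|\le \epsilon r .$$

Thus a concentrated threshold forces $\kappa_e\ll\mu_e$. Conversely, $\kappa_e\le\delta\mu_e$ forces $\mathbb E|\tau_e-\mu_e|\le\sqrt\epsilon\,\mu_e$, except for elements that together carry at most $\sqrt\epsilon\,r$ of the rank. The constants do not depend on $m$, $r$ or $\mu_e$.

*Remark.* The exceptions are necessary. In a graph, join the ends of an edge $e$ by $N$ disjoint paths of length two. Then $\tau_e$ has order $N^{-1/2}$ and is not concentrated, while $\kappa_e=1/(2N)\ll\mu_e$. The theorem says that no matroid can have much of its rank carried by such elements.

### 1.2 Locating the Thresholds

Take the largest nonempty set $A$ maximizing $|A|/\mathrm{rk}A$. Assign each of its elements the *load* $x_e=\mathrm{rk}A/|A|$, contract $A$, and repeat. This is the *density decomposition*, or principal partition. The number $1/\max_e x_e$, rounded down, is the maximum number of disjoint bases. We call $M$ *uniformly dense* if every load equals $r/m$. This holds, for example, if $E$ is a union of disjoint bases.

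**Definition 1.3.** The *deviation* and the *collision number* of $M$ are
$$\mathrm{dev}(M)=\frac1r\sum_e\mathbb E|\tau_e-x_e|,\qquad \Delta(M)=\frac1r\sum_e\kappa_e .$$

Small deviation means that, up to small errors, $M(p)$ spans exactly the elements of load less than $p$.

**Theorem 1.4.** *There is an absolute constant $C$ such that*
$$\frac{\Delta(M)}{32}\le \mathrm{dev}(M)\le \frac{C}{\big(\ln(2+1/\Delta(M))\big)^{1/60}} .$$
*In particular, along any sequence of matroids, $\mathrm{dev}\to0$ if and only if $\Delta\to0$.*

### 1.3 Bases

As in [Kar98], a *quotient* is the complement of a closed set $F$. Its rank is $r-\mathrm{rk}F$, and its density is its size divided by its rank. Sampling probabilities larger than 1 are read as 1.

**Theorem 1.5.** *For a sequence of uniformly dense matroids, with $k=m/r$, the following are equivalent.*

*(a) $\Delta\to0$.*

*(b) $M(1/k)$ has expected rank $(1-o(1))r$.*

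*(c) The minimum weight basis has expected weight $(1+o(1))\,r/(2k)$.*

*They are implied by*

*(d) For each fixed $\epsilon>0$, $M((1+\epsilon)/k)$ contains a basis with probability $1-o(1)$.*

*They imply (d) if there is a summable sequence $(a_j)$, the same for all the matroids, such that every quotient with at most $2^{-j}m$ elements has rank at most $a_j2^{-j}r$.*

Under these conditions the threshold for a basis is $(1+o(1))/k$. Both the logarithm and the constant factor disappear. Some condition on small quotients is needed for (d), as a direct sum of very many uniform matroids shows.

For the complete graph, $r/(2k)\to1$, while the minimum spanning tree has weight tending to $\zeta(3)$ [Fri85]. By (c), an excess of this kind is always caused by predictable triggers.

### 1.4 Related Work

The numbers $W(e,f)$ are the Shapley values of the property "$e$ is spanned". For thresholds bounded away from 0 and 1, Kalai [Kal04] showed that an increasing property has a sharp threshold exactly when its Shapley values are small. The underlying influence inequalities [Tal94, FK96] lose a factor of $\log(1/p)$. Used here, they would require $\kappa_e$ to be smaller than every fixed power of $\mu_e$. Since $\kappa_e\ge1/m$, this is impossible once the sample is a polynomially small part of the matroid.

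For sparse samples, the theorems of Friedgut and Bourgain [Fri99], Hatami [Hat12], and Keevash, Lifshitz, Long and Minzer [KLLM24] explain coarse thresholds by sets of bounded size. For general properties these sets cannot be replaced by single elements, as the appearance of a triangle in a random graph shows. We start from Bourgain's theorem. Our main step is an exchange argument that, in a matroid, does reduce the sets to single elements.

Kudekar et al. [KKM+17] proved that doubly transitive codes of constant rate achieve capacity on the erasure channel under bitwise decoding. This is condition (b) of Theorem 1.5 for their matroids. Section 6.2 obtains it for all doubly transitive matroids of growing rank. Ranks of random samples in rigidity matroids are studied in [PP24, Pel26]. In mechanism design, the ratio in (b) is an instance of the correlation gap. It is at least $1-1/e$, and better bounds are known in terms of rank and girth [Yan11, HKLV23].

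Margulis [Mar74] showed that the connectivity threshold of a highly connected graph is sharp. Arguments of that kind do not say where the threshold is. We return to them in Section 6.3.

### 1.5 Preliminaries and Definitions

#### 1.5.1 Pivotal Elements

Let $h_e(p)=\Pr[\tau_e\le p]$. An element $f\ne e$ is *pivotal* for $e$ at time $p$ if $X_p-e+f$ spans $e$ but $X_p-e-f$ does not. Let $g_p(e,f)$ be the probability of this event. Conditioning on $U_f$ gives
$$W(e,f)=\int_0^1 g_p(e,f)\,dp,\qquad h_e'(p)=\sum_f g_p(e,f). \tag{1}$$
So $p\,h_e'(p)$ is the expected number of pivotal elements in $X_p$. From $\mu_e=\int_0^1(1-h_e)$ we get, for $0<\beta\le1/2$,
$$\int_0^1 p\,h_e'(p)\,dp=\mu_e,\qquad \int_0^1\big(h_e(p)-h_e((1-\beta)p)\big)\,dp\le2\beta\mu_e. \tag{2}$$

Let $R(p)=\mathbb E\,\mathrm{rk}X_p$ and $u(p)=\sum_e(1-h_e(p))$. Then $R'=u$. Hence $R(p)=\sum_e\mathbb E\min(p,\tau_e)$ and $\int_0^1u=r$.

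If $e\in X_p$ is not a coloop of $M|X_p$, then $e$ and its pivotal elements in $X_p$ form a *series class* of $M|X_p$. The series classes partition the elements of $X_p$ that are not coloops.

#### 1.5.2 Loads

The *base polytope* is the convex hull of the indicator vectors of bases. It contains $(\mu_e)$. Each of its points $y$ satisfies $y(E)=r$ and $y(A)\le\mathrm{rk}A$ for all $A$. The load vector $x$ lies in the base polytope, and $x(A)=\mathrm{rk}A$ for every set of the form $A=\{e:x_e\le s\}$ [Fuj80].

#### 1.5.3 Two Threshold Theorems

Let $\mathcal A$ be an increasing property of subsets of a finite set, and let $h(p)$ be the probability that $X_p$ has it. All constants below are absolute.

**Theorem 1.6 (Talagrand [Tal94]).** *If every element is pivotal for $\mathcal A$ at time $p$ with probability at most $\gamma$, then*
$$p\,h'(p)\ge c\,h(p)(1-h(p))\,\frac{\ln(1/\gamma)}{\ln(2/p)} .$$

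**Theorem 1.7 (Bourgain [Fri99, Appendix]; see [OD14, Section 10.5]).** *Suppose $1/4\le h(p)\le3/4$ and $p\,h'(p)\le J$, where $J\ge1$. Then there is a number $\theta$ with $|\theta|\ge\exp(-O(J^2))$ for which the following holds with probability at least $|\theta|$. For some set $T$ of $O(J)$ elements, conditioning on the observed value of $X_p\cap T$ changes the probability of $\mathcal A$ by at least $|\theta|$, in the direction of the sign of $\theta$.*

**Corollary 1.8.** *There is a constant $C_0\ge1$ with the following property. Let $0<\epsilon<1/4$, $q=\lceil C_0/\epsilon^2\rceil$ and $\eta=\exp(-C_0q^2)$. Suppose that $p\le\eta/(2q)$, $\epsilon\le h(p)\le1-\epsilon$ and $p\,h'(p)\le1/\epsilon$. Then with probability at least $\eta$, $X_p$ contains a set $A$ with $|A|\le q$ and $\Pr[\mathcal A\mid A\subseteq X_p]\ge h(p)+\eta$.*

*Proof.* The OR or the AND of some number $N\le2/\epsilon$ of independent copies of $\mathcal A$ has probability in $[1/4,3/4]$. Apply Theorem 1.7 to it with $J=2/\epsilon^2$. Conditioning on $X_p\cap T$ lowers a probability by at most $p|T|<|\theta|$, so $\theta>0$. By monotonicity, it suffices to condition on the presence of the elements of $X_p\cap T$. This must raise the probability of some copy by $\theta/N$. By symmetry, it does so for the first copy with probability at least $\theta/N$. □

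## 2 Concentration Makes Triggers Unpredictable

We begin with the easier half of Theorem 1.2. If $f$ is a likely trigger for $e$, then the arrival time of $f$ contributes to the variance of $\tau_e$. The contributions of different elements add.

*Proof of Theorem 1.2(a).* Passing to the dual matroid and replacing each weight $U$ by $1-U$ changes $\tau_e$ to $1-\tau_e$ and preserves the trigger. So assume $y\le1/2$. Let $D=\mathbb E|\tau_e-y|$ and $I=[y/2,3y/2]$. Write $W(e,f)=W_1(f)+W_2(f)$, where $W_1(f)=\Pr[\sigma(e)=f,\ \tau_e\in I]$.

Let $\Phi$ be the point of $I$ nearest to $\tau_e$. The function $\mathbb E[\Phi\mid U_f]$ is constant for $U_f\le y/2$ and constant for $U_f\ge3y/2$. The two constants differ by $\int_Ig_p(e,f)\,dp=W_1(f)$. The two ranges have probabilities $y/2$ and at least $1/4$, so the variance of this function is at least $yW_1(f)^2/8$. Since the weights are independent,
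$$\frac y8\sum_fW_1(f)^2\le\mathrm{Var}\,\Phi\le\frac y2D .$$

Next, $g_p(e,f)\le\Pr[e\notin\mathrm{cl}(X_p-e-f)]$. The right side decreases with $p$, and it is at most $2(1-h_e(p))$ when $p\le1/2$. Hence $W(e,f)\le4\mu_e\le4(y+D)$. Also $\sum_fW_2(f)=\Pr[\tau_e\notin I]\le\min(1,2D/y)$. Therefore $\sum_fW_2(f)^2\le12D$, and $\kappa_e\le2(4D+12D)$. □

## 3 Strong Sets and Exchanges

Bourgain's theorem will supply small sets that are often circuits after the sample is contracted. Contracting further elements from the span of such a circuit shrinks it to a parallel pair. If there are many suitable elements at every step, then sampling does this by itself with reasonable probability. This section makes that idea precise and shows that there usually are many suitable elements.

### 3.1 Strong Sets

The following notion is a matroid analogue of the strong components of [BK96]; see also [Qua24].

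**Definition 3.1.** A set $K$ is *$s$-strong* if $|K\setminus\mathrm{cl}A|\ge s$ for every set $A$ that does not span $K$. A union of $s$-strong sets is $s$-strong. We write $\mathrm{core}_s(F)$ for the largest $s$-strong subset of $F$. It can only grow when $F$ grows.

The next lemma compares the number of spanned elements outside the core with the number of unspanned elements. This comparison lets us treat all sampling probabilities at once.

**Lemma 3.2.** *Suppose $p\le1/2$ and $sp\le1/4$. Let $N$ be the expected number of elements $a$ that lie in $\mathrm{cl}(X_p-a)$ but not in $\mathrm{core}_s(\mathrm{cl}(X_p-a))$. Then $N\le4sp\,u(p)$.*

*Proof.* Let $F=\mathrm{cl}X_p$ and $K=\mathrm{core}_s(F)$. Start with $F'=F$. While $F'$ is not $s$-strong, choose $A$ with $0<|F'\setminus\mathrm{cl}A|<s$, and replace $F'$ by $F'\cap\mathrm{cl}A$. Each step lowers the rank and removes fewer than $s$ elements. None of them lies in $K$, because $K$ is $s$-strong. So the process ends at $K$, and
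$$|F\setminus K|\le s(\mathrm{rk}F-\mathrm{rk}K)\le s|X_p\setminus K| .$$

Counting only unsampled elements shows that $\mathbb E|F\setminus K|\ge(1-p)N$. An element $a\in X_p\setminus K$ is either outside $\mathrm{cl}(X_p-a)$ or is of the kind counted by $N$. Thus $\mathbb E|X_p\setminus K|\le p\,u(p)+pN$. We obtain $(1-p)N\le sp\,(u(p)+N)$, which gives the claim. □

### 3.2 The Exchange Lemma

**Lemma 3.3.** *Let $B$ be a set of $j+2\ge2$ elements, and let $e\in B$. Suppose $s\ge2|B|$ and $p^\circ<p\le1/(2|B|)$. Put $Y^\circ=X_{p^\circ}\setminus B$ and $Y=X_p\setminus B$. Let $\mathcal G$ be the event that $B$ is a circuit of both $M/Y^\circ$ and $M/Y$, and that $B\subseteq\mathrm{core}_s(\mathrm{cl}(Y^\circ\cup B))$. Then*
$$\sum_{b\in B-e}W(e,b)\ge\frac{\Pr[\mathcal G]}2\cdot\frac{(s/2)^j(p-p^\circ)^{j+1}}{(j+1)!} .$$

*Proof.* The event $\mathcal G$ does not depend on the weights in $B$. So the event $\mathcal G'$ that $\mathcal G$ holds and $B\cap X_p=\emptyset$ has probability at least $\Pr[\mathcal G]/2$. Condition on any value of $X_{p^\circ}$ for which $\mathcal G'$ is possible, so that $X_{p^\circ}=Y^\circ$. Set
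$$Z=\mathrm{cl}(Y^\circ\cup B)\setminus\mathrm{cl}Y^\circ,\qquad N=(M/Y^\circ)|Z,\qquad K=\mathrm{core}_s(\mathrm{cl}(Y^\circ\cup B)).$$
The matroid $N$ has rank $j+1$, and $B$ is a spanning circuit of it.

*Choosing the exchanges.* Choose $z_1,\dots,z_j$ in turn, taking $z_i$ from $K\setminus B$ and outside $\mathrm{cl}(Y^\circ\cup\{e,z_1,\dots,z_{i-1}\})$. This closure does not contain $B$, because it has rank $i\le j$ over $Y^\circ$. Since $K$ is $s$-strong and contains $B$, there are at least $s-|B|\ge s/2$ choices at each step.

The set $\{e,z_1,\dots,z_j\}$ is a basis of $N$, and so is $B-e$. Hence some $b\in B-e$ is not spanned in $N$ by $z_1,\dots,z_j$. Fix one such $b$ for each sequence. In $N$, the elements $z_1,\dots,z_j$ do not span $e$, but together with $b$ they do.

*Comparing probabilities.* Let $\mathcal E$ be the event that $Z$ still has rank $j+1$ after $X_p\setminus Z$ is contracted. It depends only on weights outside $Z$. When it holds, submodularity gives $(M/Y')|Z=N$ for every $Y'$ with $Y^\circ\subseteq Y'\subseteq X_p\setminus Z$.

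Under our conditioning, each element of $Z$ arrives by time $p$ independently with probability $\rho=(p-p^\circ)/(1-p^\circ)\ge p-p^\circ$. The event $\mathcal G'$ implies $\mathcal E$. It also implies that no element of $Z$ has arrived, since an arrival from $Z\setminus B$ would lower the rank of $B$. So its conditional probability is at most $(1-\rho)^{|Z|}\Pr[\mathcal E]$.

For each of our sequences, consider the event that $\mathcal E$ holds and that the elements of $Z$ arriving by time $p$ are exactly $z_1,\dots,z_j,b$, in this order. On this event $\sigma(e)=b$. Its conditional probability is at least
$$\frac{\rho^{j+1}}{(j+1)!}\,(1-\rho)^{|Z|}\Pr[\mathcal E].$$
There are at least $(s/2)^j$ such events, and they are disjoint. Sum their probabilities and average over $X_{p^\circ}$. □

## 4 Proof of Theorem 1.2(b)

Call an element *light* if $\kappa_e\le\delta\mu_e$. We prove the bound with $32\epsilon r$ in place of $\epsilon r$, which suffices after changing $C$. We measure a set of pairs $(e,p)$ by summing over $e$ the length of the corresponding set of times.

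### 4.1 Coarse Pairs

Call $(e,p)$ *coarse* if $\epsilon\le h_e(p)\le1-\epsilon$ and $p\,h_e'(p)\le1/\epsilon$.

**Lemma 4.1.** *Let $\ell_e$ be the length of the set of times $p$ for which $(e,p)$ is coarse. Then $\mathbb E|\tau_e-\mu_e|\le6\epsilon\mu_e+2\ell_e$.*

*Proof.* Comparing $\tau_e$ with an independent copy shows that
$$\mathbb E|\tau_e-\mu_e|\le2\int_0^1h_e(1-h_e).$$
The times with $h_e<\epsilon$ contribute at most $\epsilon\mu_e$ to the integral. By (2), so do the times with $p\,h_e'>1/\epsilon$.

Now let $h_e(p_1)=1-\epsilon$. The sample $X_{p_1+z}$ can be coupled to contain two independent samples with probabilities $p_1$ and $z$. Hence $1-h_e(p_1+z)\le\epsilon(1-h_e(z))$. So the times after $p_1$ also contribute at most $\epsilon\mu_e$. All other times are coarse. □

It remains to show that the coarse pairs with $e$ light have measure at most $13\epsilon r$. Take $q$ and $\eta$ from Corollary 1.8, and define
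$$\zeta=\frac{\eta}{2^{q+1}},\qquad \xi=\frac{\eta^2\zeta^2}{2^{q+2}},\qquad n=\Big\lceil\frac1{\epsilon\xi}\Big\rceil,\qquad \beta=\frac{\epsilon\xi}n,$$
$$p_0=\frac\beta{4q},\qquad \lambda=\frac\zeta{4q}\Big(\frac{\beta^2}{2q}\Big)^q .$$
Here $q=O(\epsilon^{-2})$. The numbers $\zeta,\xi,1/n,\beta,p_0$ are at least $\exp(-O(\epsilon^{-4}))$, and $\lambda\ge\exp(-O(\epsilon^{-6}))$. We choose $C$ large enough that $\delta\le\epsilon\xi\lambda^2$. One more requirement on $C$ appears in Section 4.3.

### 4.2 Sparse Samples

Let $p\le p_0$. Write $X=X_p$, $X^\circ=X_{(1-\beta)p}$ and $s=\beta/p$.

**Definition 4.2.** An element $a\in X$ is *weak* if it lies in $\mathrm{cl}(X-a)$ but not in $\mathrm{core}_s(\mathrm{cl}(X^\circ-a))$. An element $e\in X$ is *bad* if at least one of the following holds.

1. It lies in a series class of $M|X$ with more than $n$ elements.
2. It lies in a series class of $M|X$ with at most $n$ elements, one of which is weak.
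3. The set $X$ contains an element $b$ with $W(e,b)\ge\lambda p$.

Let $\pi(e,p)=\Pr[e\text{ is bad}\mid e\in X]$.

We show that light elements are rarely bad, while coarse pairs are bad with noticeable probability.

**Lemma 4.3.** $\displaystyle\sum_{e\text{ light}}\int_0^{p_0}\pi(e,p)\,dp\le12\epsilon\xi r$.

*Proof.* Given $e\in X$, the first condition has probability at most $p\,h_e'(p)/n$. By (2), it contributes at most $r/n$.

Each weak element accounts for at most $n$ elements satisfying the second condition. By Lemma 3.2, applied at time $(1-\beta)p$,
$$\sum_a\Pr[a\text{ is weak}\mid a\in X]\le\sum_a\big(h_a(p)-h_a((1-\beta)p)\big)+4\beta\,u((1-\beta)p).$$
The integral of the right side is at most $2\beta r+8\beta r$. So the second condition contributes at most $10n\beta r$.

The third condition has probability at most $p\,|\{b:W(e,b)\ge\lambda p\}|$. The integral of this is at most
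$$\sum_b\int_0^{W(e,b)/\lambda}p\,dp=\frac{\kappa_e}{2\lambda^2}.$$
Summing over light $e$ gives at most $\delta r/\lambda^2$. The three contributions total at most $12\epsilon\xi r$. □

**Lemma 4.4.** *If $(e,p)$ is coarse and $p\le p_0$, then $\pi(e,p)>\xi$.*

*Proof.* Suppose that $\pi(e,p)\le\xi$. We find a small circuit through $e$ to which Lemma 3.3 applies.

*Small circuits.* Call $A\subseteq E-e$ *critical* if $1\le|A|\le q$ and, with probability at least $\zeta$, the set $B=A+e$ is a circuit of $M/(X\setminus B)$. We claim that $X$ contains a critical set with probability at least $\eta$.

Apply Corollary 1.8 to the property of spanning $e$. It suffices to show that every set $A_0\subseteq E-e$ of the kind it produces contains a critical set. Put $Y=X\setminus(A_0+e)$. With probability at least $\eta$, the set $Y\cup A_0$ spans $e$ and $Y$ does not. In that case $A+e$ is a circuit of $M/Y$ for some nonempty $A\subseteq A_0$. One fixed $A$ does this with probability at least $\eta2^{-q}$. Independently, $X$ misses $A_0\setminus A$ with probability at least $1/2$, and then $Y=X\setminus(A+e)$. So $A$ is critical.

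*Planting a circuit.* Order the critical sets arbitrarily. Let $\nu(A)$ be the probability that $A$ is the first one contained in $X$. Then $\sum_A\nu(A)\ge\eta$, and $\sum_{A\supseteq S}\nu(A)\le p^{|S|}$ for every set $S$.

We use a second moment computation familiar from the spread lemma [MNSZ22]. Define
$$\Psi=\sum_A\nu(A)\,p^{-|A|}\,\mathbf 1[A\subseteq X].$$
This variable does not depend on $U_e$, and
$$\mathbb E\Psi^2=\sum_{A,A'}\nu(A)\nu(A')p^{-|A\cap A'|}\le\sum_A\nu(A)\sum_{S\subseteq A}p^{-|S|}\sum_{A'\supseteq S}\nu(A')\le2^q .$$
By the Cauchy–Schwarz inequality,
$$\sum_A\nu(A)\Pr[e\text{ bad}\mid A+e\subseteq X]=\mathbb E\big[\Psi\,\mathbf 1[e\text{ bad}]\mid e\in X\big]\le\sqrt{2^q\xi}=\eta\zeta/2 .$$
So there is a critical set $A$ for which $B=A+e$ satisfies
$$\Pr[e\text{ bad}\mid B\subseteq X]\le\zeta/2. \tag{3}$$

*Shrinking the circuit.* Condition on $B\subseteq X$, and put $Y=X\setminus B$ and $Y^\circ=X^\circ\setminus B$. With probability at least $\zeta/2$, the set $B$ is a circuit of $M/Y$ and $e$ is not bad. Suppose this happens.

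Every element of $A$ is then pivotal for $e$, so $B$ lies in the series class of $e$. Hence no element of $B$ is weak. That is, each $a\in B$ satisfies
$$a\in\mathrm{core}_s(\mathrm{cl}(X^\circ-a))\subseteq\mathrm{core}_s(\mathrm{cl}(Y^\circ\cup B)).$$
In particular $X^\circ-e$ spans $e$, so $B$ is dependent in $M/Y^\circ$. Its proper subsets are independent there, since they are independent in $M/Y$. Thus the event $\mathcal G$ of Lemma 3.3 holds, with $p^\circ=(1-\beta)p$.

This event does not depend on the weights in $B$, so $\Pr[\mathcal G]\ge\zeta/2$ without the conditioning. The choice of $p_0$ ensures that $s\ge2|B|$ and $p\le1/(2|B|)$. With $j=|A|-1<q$, Lemma 3.3 gives
$$\sum_{b\in A}W(e,b)\ge\frac\zeta4\cdot\frac{(\beta^2/2)^j\beta p}{(j+1)!}\ge q\lambda p .$$
So some $b\in A$ has $W(e,b)\ge\lambda p$. Then $e$ is bad whenever $B\subseteq X$, contradicting (3). □

By Lemmas 4.3 and 4.4, the coarse pairs with $e$ light and $p\le p_0$ have measure at most $12\epsilon r$.

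### 4.3 Dense Samples

When $p>p_0$ we can afford the logarithmic loss in Talagrand's inequality. If $(e,p)$ is coarse, Theorem 1.6 gives an element $f$ with $g_p(e,f)\ge\gamma$, where $\gamma=\exp(-O(\epsilon^{-6}))$ depends only on $\epsilon$.

Put $w=\epsilon\gamma p_0/8$. By (2), the pairs with
$$h_e(p)-h_e((1-w)p)>\gamma p_0/4$$
have measure at most $\epsilon r$. Consider any other coarse pair with $p>p_0$, and let $(1-w)p\le p'\le p$.

Suppose $f$ is pivotal for $e$ at time $p$ but not at time $p'$. Then $X_{p'}-e+f$ does not span $e$. If also $U_f\le p'$, which is an independent event, then $\tau_e\in(p',p]$. Therefore
$$g_{p'}(e,f)\ge g_p(e,f)-\frac{h_e(p)-h_e(p')}{p'}\ge\frac\gamma2 .$$
By (1), $W(e,f)\ge wp_0\gamma/2$. If $C$ is large enough, then $\delta<(wp_0\gamma/2)^2$, so $e$ is not light.

The coarse pairs with $e$ light thus have total measure at most $13\epsilon r$. Lemma 4.1 bounds the sum in Theorem 1.2(b) by $6\epsilon r+26\epsilon r$. This completes the proof. □

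## 5 Locating the Thresholds

We now show that if most thresholds are concentrated, they must be concentrated at the loads. The tool is a concavity property observed by Dughmi, Roughgarden and Yan [DRY11]. Say that an element is sampled at *rate* $t$ if it is included with probability $1-e^{-t}$.

**Lemma 5.1 ([DRY11]).** *The expected rank of a sample $X$ is a concave function of the vector of rates. Its derivative with respect to the rate of $e$ is $\Pr[e\notin\mathrm{cl}X]$.*

*Proof.* The formula for the derivative is immediate. Differentiating again, entry $(e,f)$ of the Hessian is $-\Pr[e\in\mathrm{cl}(X+f)\setminus\mathrm{cl}X]$. For each $X$, the matrix of indicators of these events consists of all-ones diagonal blocks, one for each parallel class of $M/X$. It is therefore positive semidefinite. □

**Lemma 5.2.** *If $D=\frac1r\sum_e\mathbb E|\tau_e-\mu_e|$, then $\mathrm{dev}(M)=O(D^{1/10})$.*

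*Proof.* Let $R^*(p)=\sum_e\min(p,x_e)$. We bound $R^*-R$ at each time, and then integrate. Fix $0<\epsilon<1/2$ and $0<p\le1-\epsilon$. Define
$$A=A_p=\{e:h_e(p)\ge1/2\},\qquad \alpha=\alpha(p)=\sum_e\min(h_e(p),1-h_e(p)),$$
and let $S=\sum_{e\notin A}(1-h_e(p))$. Then $|E\setminus A|-\alpha\le S\le u(p)$.

*A lower bound on $R$.* Let $\psi(a,b)$ be the expected rank when $A$ is sampled at rate $a$ and its complement at rate $b$. Let $t$ and $t'$ be the rates giving probabilities $p$ and $(1-\epsilon^2)p$. Put $L=p/\epsilon^2$, so that $L\ge t$. Since $t-t'=\ln(1+\epsilon^2p/(1-p))$, we have $(1-p)(t-t')\ge(1-\epsilon)\epsilon^2p$.

At $(t,t)$, the first partial derivative of $\psi$ is at most $\alpha$, and the second equals $(1-p)S$. By Lemma 5.1,
$$\psi(L,t')\le R(p)+L\alpha-(1-\epsilon)\epsilon^2pS,\qquad R(p)\le\psi(L,t)\le R(p)+L\alpha .$$
Thus $\psi(L,t)-\psi(L,t')\ge(1-\epsilon)\epsilon^2pS-L\alpha$.

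By submodularity, the expected rank is also concave in the common *probability* with which elements outside $A$ are sampled. Its average slope on $[0,p]$ is therefore at least its average slope on $[(1-\epsilon^2)p,p]$. This gives
$$\psi(L,t)-\psi(L,0)\ge(1-\epsilon)pS-L\alpha/\epsilon^2 .$$
Combining these inequalities,
$$R(p)\ge\psi(L,0)+p|E\setminus A|-\epsilon p\,u(p)-3p\alpha/\epsilon^4. \tag{4}$$

*An upper bound on $R^*$.* Sample $A$ alone at rate $L$. Let $A'$ be the part of $A$ spanned by this sample, and let $w(p)=\mathbb E|A\setminus A'|$. Since $R^*(p)\le\mathrm{rk}A'+p|E\setminus A'|$, taking expectations gives
$$R^*(p)\le\psi(L,0)+p|E\setminus A|+p\,w(p). \tag{5}$$

The set $A_p$ grows with $p$. So $\psi(L,0)$, viewed as a function of $p$, is nondecreasing and at most $r$. Away from its finitely many jumps, its derivative is $w(p)/\epsilon^2$. Hence $\int w\le\epsilon^2r$.

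*Integration.* We have $\int_0^1\alpha\le2\sum_e\int_0^1h_e(1-h_e)\le2Dr$. For $p>1-\epsilon$ we use the trivial bound $R^*(p)/p\le2r$. Then (4) and (5) give
$$G:=\int_0^1\frac{R^*(p)-R(p)}p\,dp\le4\epsilon r+6Dr/\epsilon^4 .$$
Taking $\epsilon=D^{1/5}$ shows that $G=O(D^{1/5}r)$. (If this choice is not below $1/2$, the lemma is trivial, since $\mathrm{dev}(M)\le2$.)

Because $\int_0^1\min(p,y)\,dp/p=y-y\ln y$, we have
$$G=\sum_e\mathbb E[\tau_e\ln\tau_e]-\sum_ex_e\ln x_e .$$
Each set $E_s=\{e:x_e\le s\}$ has $\mu(E_s)\le\mathrm{rk}E_s=x(E_s)$. Integrating against $ds/s$ on $(0,1)$ gives $\sum\mu_e\ln x_e\ge\sum x_e\ln x_e$. Using $\sum\mu_e=\sum x_e$, we conclude that
$$G\ge\sum_e\mathbb E\Big[\tau_e\ln\frac{\tau_e}{x_e}-\tau_e+x_e\Big]\ge\sum_e\mathbb E\big(\sqrt{\tau_e}-\sqrt{x_e}\big)^2 .$$
Finally $\sum_e\mathbb E(\sqrt{\tau_e}+\sqrt{x_e})^2\le4r$. So the Cauchy–Schwarz inequality gives $\mathrm{dev}(M)\le2\sqrt{G/r}$. □

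*Proof of Theorem 1.4.* The lower bound is Theorem 1.2(a) with $y=x_e$. For the upper bound we may assume that $\Delta$ is small. The elements that are not light have total mean threshold at most $\Delta r/\delta$. Since $\mathbb E|\tau_e-\mu_e|\le2\mu_e$, Theorem 1.2(b) gives $D\le\epsilon+2\Delta/\delta$. Choose $\epsilon$ so that $\delta=\sqrt\Delta$. Then $D=O((\ln1/\Delta)^{-1/6})$, and Lemma 5.2 applies. □

## 6 Applications

### 6.1 Uniformly Dense Matroids

*Proof of Theorem 1.5.* Put $\ell=1-R(1/k)/r$. The thresholds have average mean $1/k$, so
$$\mathrm{dev}(M)=\frac2r\sum_e\mathbb E\max(\tau_e-1/k,\,0)=2\ell .$$
Thus (a) and (b) are equivalent by Theorem 1.4.

The minimum weight basis has expected weight
$$\int_0^1(r-R(p))\,dp=\frac r{2k}+\int_0^1y(p)\,dp,\qquad y(p)=\min(mp,r)-R(p).$$
On $[0,1/k]$ the function $y$ rises from 0 to $\ell r$, with slope between 0 and $m$. After time $1/k$ we have $y'\le-ky$, because every nonempty quotient has density at least $k$. Hence $\ell^2r/(2k)\le\int y\le2\ell r/k$. So (b) and (c) are equivalent.

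If (d) holds, then $R((1+\epsilon)/k)=r-o(r)$ for each fixed $\epsilon$. Since $R'\le m$, this implies (b).

Finally, assume (a) and the condition on quotients. We finish the basis by an argument like the passage from bit errors to block errors in [PSZ25]. At time $(1+\epsilon/2)/k$, the expected number of unspanned elements is at most $2m\,\mathrm{dev}(M)/\epsilon=o(m)$. So with probability $1-o(1)$ there are at most $2^{-J}m$ of them, for some $J\to\infty$.

The unspanned elements always form a quotient. Consider the period during which their number lies in $(2^{-j-1}m,\,2^{-j}m]$. In this period the rank increases at most $a_j2^{-j}r$ times, and each increase takes expected time at most $2^{j+1}/m$. The expected time to finish is therefore at most
$$\frac2k\sum_{j\ge J}a_j=o(1/k).$$
Markov's inequality gives (d). □

*Remark.* Always $\Delta\ge1/r$, so (a) implies $r\to\infty$. The sample $M((1-\epsilon)/k)$ then has fewer than $r$ elements with probability $1-o(1)$. Thus (d) identifies the threshold for a basis exactly.

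### 6.2 Symmetric Matroids

Symmetry is one way to bound the collision number without computing anything.

**Corollary 6.1.** *Suppose that for every $e$, each orbit on $E-e$ of the automorphisms fixing $e$ has at least $L/x_e$ elements. Then $\Delta(M)\le1/L$. In particular, if the automorphism group is doubly transitive and $r\ge2$, then $M(r/m)$ has expected rank $(1-O((\ln r)^{-1/60}))\,r$.*

*Proof.* The function $W(e,\cdot)$ has sum 1 and is constant on these orbits. So $\kappa_e\le x_e/L$. In the doubly transitive case, all loads equal $r/m$ and we may take $L=r/2$. Apply Theorem 1.4 and the identity $\mathrm{dev}(M)=2\ell$. □

The estimate holds over any field, or with no representation at all, and however large $m$ is compared with $r$.

The orbit condition has the right scale. In the graphic matroid of $K_n$, the edges adjacent to $e$ form an orbit of about $4/x_e$ elements, and the deviation does not tend to zero. Every matroid on the edges of $K_n$ that is invariant under vertex permutations and has rank $\omega(n)$ does have deviation tending to zero.

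### 6.3 Sharpness Without Location

Whether the threshold for a basis is merely *sharp* is a simpler matter. We record the answer for completeness. It is a direct application of a variance bound of Aldous [Ald16].

Let the elements arrive at independent exponential times of mean one, so that the sample at time $t$ is $M(1-e^{-t})$. Let $T$ be the first time it contains a basis. Let $d$ be the size of a smallest nonempty quotient.

**Proposition 6.2.** *Along a sequence of matroids, $T/\mathbb ET\to1$ in probability if and only if $d\,\mathbb ET\to\infty$.*

*Proof.* Let $f(X)$ be the expected remaining time when the current sample is $X$, and let $f_a(X)=f(X)-f(X+a)$. Run the processes started from $X$ and from $X+a$ with the same arrivals. When the second contains a basis, the first lacks at most one unit of rank. It then needs expected time at most $1/d$ more. So $0\le f_a\le1/d$.

Up to time $T$, the elapsed time plus $f(X)$ is a martingale, and $\sum_af_a(X)=1$. Its quadratic variation gives
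$$\mathrm{Var}\,T=\mathbb E\int_0^T\sum_af_a(X)^2\,dt\le\mathbb ET/d .$$
This proves one direction. For the other, a smallest quotient must be hit before a basis appears. Hence $\Pr[T>2\,\mathbb ET]\ge e^{-2d\,\mathbb ET}$. □

## 7 Conclusion

We have shown that one pairwise statistic decides whether the span of a random submatroid follows its density decomposition. Two questions remain.

The first is quantitative. Our upper bound in Theorem 1.4 is logarithmic, and we have not tried to optimize its exponent. The uniform matroid of rank $r$ on $2r$ elements has deviation of order $\sqrt\Delta$. We do not know whether a polynomial bound holds for all matroids.

The second concerns the last few elements of a basis. Theorem 1.5 locates the threshold for a basis only for uniformly dense matroids whose small quotients are dense. Without that hypothesis, rare events like isolated vertices can delay the basis. It would be interesting to know whether these events, too, can be detected from pairs of elements.
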